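# Selective Attention and Learning with Many Variables

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** When a person could notice many things, which ones does he end up noticing? I study the selective attention model of Schwartzstein (2014) with any finite number of variables subject to attention, in place of one. The agent almost surely settles on one set of predictors, and outside $O(\log t)$ of the first $t$ periods his forecasts approach the true conditional expectation given that set. This bound is attained. With one variable, random fluctuations in attention guarantee that he learns the truth. With several, the guarantee survives if one shock governs attention to all variables, but can fail if the shocks are independent. For independent shocks I characterize the errors that can persist. Each omitted variable has an explicit exponent, and a model that fits what the agent routinely notices can persist under some prior if and only if these exponents sum to at least one on every set of variables that would expose it.

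## 1. INTRODUCTION

A patient with recurring headaches could keep track of his meals, his sleep or his medication. A manager could keep track of dozens of facts about each team she assembles. Whether one such detail seems worth recording depends on which others are being recorded. A proxy looks useful until the cause behind it is noticed, and two details can each look useless until they are noticed together. Does attention settle down under these conditions? And is an occasional glance at the neglected details enough to correct mistakes?

Schwartzstein (2014) answers both questions when a single variable is subject to attention.¹ His agent always encodes a salient variable $x$, and encodes a second variable $z$ when he is sufficiently confident that it matters. With a fixed confidence threshold, he eventually either always or never encodes $z$, and his forecasts converge to the true expectation given what he encodes (Propositions S1, S3 and S4). With a uniformly distributed threshold, he learns to encode $z$ (Propositions S7 and S8). These arguments rest on the fact that every look at $z$ yields, on average, evidence that $z$ matters. With several variables this fact is lost, since looking at an important variable in the wrong company yields evidence against it.

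This paper answers the two questions for any number of variables. To see what changes, suppose a manager forecasts whether a two-person team will succeed. The members have independent, equally likely working styles $z_1,z_2\in\{-1,1\}$, and only the match matters:

$$\Pr(y=1\mid x,z_1,z_2)=0.5+0.3\,z_1z_2 .$$

The manager always notices whether the two attended the same school, $x\in\{-1,1\}$. Given the styles, $x=z_1z_2$ with probability $2/3$. Hence

$$E[y\mid x]=E[y\mid x,z_1]=E[y\mid x,z_2]=0.5+0.1\,x .$$

Suppose she notices each style with probability equal to her belief that it matters, independently across the two. She then notices each style infinitely often. But a style seen alone explains nothing, so the chance that she notices it in period $t$ falls roughly like $t^{-2/3}$. The chance that she notices both falls like $t^{-4/3}$, which is summable. From any nondegenerate prior, there is positive probability that she becomes certain that schools matter and styles do not.

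Section 2 presents the model. Section 3 shows that the agent settles on a set of predictors, apart from logarithmically many periods (Proposition 1). With fixed thresholds and no hidden interactions, the set of encoded variables is eventually constant (Proposition 2).

Section 4 studies continuous attention. Beliefs and forecasts converge almost surely, and if one shock governs attention to all variables they converge to the truth (Proposition 3). For independent shocks, Proposition 4 gives a necessary and sufficient condition for a model to persist under some prior. At the boundary of this condition the agent can encode evidence against his model infinitely often without abandoning it, which shows that the bound in Proposition 1 is sharp.

The model, the naivete assumption and the use of Bayes factors are Schwartzstein's. Hanna, Mullainathan and Schwartzstein (2014) study failures to notice among many inputs, and Gagnon-Bartsch, Rabin and Schwartzstein (2023) ask when an agent discovers that his theory is wrong. Liang and Mu (2020) find learning traps caused by complementarities among Gaussian sources. Kaji, Kandori and Yamamoto (2026) show that a correctly specified Bayesian may generate too little variation to learn a regression slope. Closest in mechanism is Jin (2026), who shows that the Bayesian preference for simple explanations restricts long-run actions and can produce cycles. Here that preference, in the form of the Schwarz (1978) penalty, determines how fast attention decays and hence which errors survive.²

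---

¹ "Proposition S1" means Proposition 1 in the working paper version of Schwartzstein (2014), and so on.

² It is well known that adding variables one at a time can miss predictors that matter only jointly; see Peña et al. (2007). Zhang and Combes (2021) show that sampling coordinates independently can make Thompson sampling very slow.

## 2. SETUP

**2.1. Environment.** Variables are indexed by $I=\{1,\dots,K\}$. Variable $i$ takes values in a finite set $Z_i$ with at least two elements. In each period $t$, the vector $z^t$ is drawn from $g$, and $y_t\in\{0,1\}$ equals one with probability $\theta_0(z^t)\in[0,1]$. Draws are independent across periods. The variables in $X\subseteq I$ are salient and always encoded.

For $B\subseteq I$, let $p_B(z)=\Pr(y=1\mid z_B)$, and let $H(B)$ be the conditional entropy of $y$ given $z_B$. Let $r(B)\subseteq B$ be the set of coordinates on which $p_B$ actually depends. This is the Markov boundary of $y$ within $B$ (Pearl 1988). The *true model* is $R^*=r(I)$.

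**2.2. Beliefs and forecasts.** In period $t$ the agent encodes $y_t$ and the variables in a set $A_t\supseteq X$. He records every other variable as $\varnothing$.

A *mental model* is a set $S\subseteq I$. The agent is naive, so he treats $\varnothing$ as an ordinary value. Model $S$ therefore has one success probability for each *cell* $(B,z_B)$ with $B\subseteq S$, and it assigns period $t$ to the cell $(A_t\cap S,\,z^t_{A_t\cap S})$. Under the model these probabilities are independent with density $\psi$. Its log likelihood at the start of period $t$ is

$$L_S(t)=\sum_{\text{cells}}\log\int_0^1\theta^k(1-\theta)^{n-k}\psi(\theta)\,d\theta ,$$

where $n$ and $k$ count past observations and successes in the cell.

The posterior weight on $S$ is $w_S^t\propto w_S^1e^{L_S(t)}$. A *prior* will mean a vector of weights $(w_S^1)$, with $\psi$ held fixed. The belief that variable $i$ matters is $\pi_i^t=\sum_{S\ni i}w_S^t$. The forecast $\hat E_t(z)$ averages, with weights $w_S^t$, the posterior means in the cells $(A_t\cap S,z_{A_t\cap S})$.

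**Assumption 1.** $g$ and the prior have full support, and $\psi$ is bounded above and away from zero.

**Assumption 2.** $p_X$ is not constant.

The bounds on $\psi$ are those used in Schwartzstein's Lemma 4. Assumption 2 is also his. I need it only for part (3) of Proposition 4 and for the corollaries that follow.

**2.3. Attention.** The agent encodes

$$A_t=X\cup\{i\notin X:\pi_i^t>b_{it}\}.\tag{1}$$

**Assumption 3.** The vectors $(b_{it})_{i\notin X}$ have entries in $[0,1]$, are i.i.d. over time and independent of the data, and satisfy $\Pr(b_{it}\ge 1-u)=O(u)$ as $u\to0$.

This allows any fixed thresholds below one, and any dependence across variables. With $K=2$ and one salient variable, the model is Schwartzstein's.

**Definition 1.** Write $\bar R=R\cup X$. A model $R$ is *coherent* if $r(\bar R)=R$. Given a coherent $R$, a set $A$ is *revealing* if $A\supseteq R$ and $p_A\ne p_R$. Period $t$ is revealing if $A_t$ is, and $\nu(t)$ counts the revealing periods before $t$.

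A coherent model is one the agent would come to believe if he encoded just its variables and the salient ones. A revealing set would show him that the model is incomplete. The true model is the only coherent model with no revealing set.

## 3. SELECTIVE ATTENTION

**3.1. Stable mental representations.** All proofs are in the appendices.

**Proposition 1.** *Almost surely there is a coherent model $R=R_\infty$ such that:*

1. *$R\subseteq A_t$ for all large $t$, and the weight on models that do not contain $R$ tends to zero exponentially.*
2. *$\nu(t)=O(\log t)$.*
3. *Along the periods that are not revealing, $\hat E_t(z)\to p_R(z)$ for every $z$.*

The *limit model* $R_\infty$ is unique, because it equals $r(A_t)$ with limiting frequency one.

For the intuition, note that a predictive variable gains log likelihood in proportion to the number of times it helps, while its complexity costs at most a multiple of $\log t$. So if a set is encoded more than logarithmically often, its predictive members command attention. Among such sets, take one that predicts best. Its predictive members could be displaced only by a set that predicts better still, and those are encoded too rarely.

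**3.2. Fixed thresholds.** With fixed thresholds, a mild condition removes the exceptional periods.

**Definition 2.** A coherent $R$ has *no hidden interactions* if, for every $i\notin R$ with $p_{R\cup i}=p_R$, we have $i\notin r(A)$ for all $A\supseteq R$.

**Proposition 2.** *Suppose $b_{it}\equiv b_i\in(0,1)$, and let $R$ be coherent.*

1. *If $R$ has no hidden interactions, then almost surely on $\{R_\infty=R\}$ we have $A_t=\bar R$ for all large $t$. Moreover $\hat E_t\to p_R$, $\pi_i^t\to1$ for $i\in R$, and $\pi_i^t\to0$ for $i\in X\setminus R$.*
2. *As $w_R^1\to1$, the probability that $A_t=\bar R$ for all $t$ tends to one.*

By Proposition 1 and part (2), the coherent models are exactly the possible limit models. In Schwartzstein's setting the coherent models are $\{x\}$ and $R^*$, and neither has hidden interactions. Propositions 1 and 2 therefore contain S1, S3 and S4 for interior thresholds and priors.

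The condition is also generic. Fix $J\subseteq I$ and require $\theta_0$ to depend only on $z_J$. If $R\supseteq J$, the condition holds trivially. Otherwise, for each $i\notin R$, the equality $p_{R\cup i}=p_R$ is a polynomial restriction on $(g,\theta_0)$. The restriction is nontrivial, since $z_i$ can be informative about an omitted cause, so it fails almost everywhere.

## 4. CONTINUOUS ATTENTION

Now let $b_{it}=U_{it}^{1/\gamma}$, where $\gamma>0$ and $U_{it}$ is uniform on $[0,1]$. Variable $i\notin X$ is encoded with probability

$$\eta_i^t=(\pi_i^t)^\gamma .$$

There is a *common shock* if $U_{it}$ is the same for all $i$. There are *independent shocks* if the $U_{it}$ are independent across $i$. With one such variable and $\gamma=1$, both reduce to Schwartzstein's specification.

**4.1. Long-run forecasts and beliefs.** Put $\delta(p)=1/2$ for $0<p<1$, and $\delta(0)=\delta(1)=1$. For a coherent $R$ and $i\notin\bar R$, define

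$$d_i=|Z_i|\sum_{z_R}\delta\big(p_R(z_R)\big),\qquad \alpha_i=\gamma d_i,\qquad \beta_i=\frac{\alpha_i}{1+\alpha_i}.\tag{2}$$

When $p_R$ is interior, $d_i$ is half the number of values of $z_{R\cup i}$.

**Proposition 3.** *Under a common shock or independent shocks, the following hold almost surely, with $R=R_\infty$.*

1. *$w_R^t\to1$ and $\hat E_t\to p_R$. For each $i\in R$,*
$$t^{-1}\log(1-\pi_i^t)\to-\big[H(\bar R\setminus i)-H(\bar R)\big].$$
2. *If there are finitely many revealing periods, and in particular if $R=R^*$, then $\eta_i^t=t^{-\beta_i+o(1)}$ for each $i\notin\bar R$.*
3. *Under a common shock, $R=R^*$.*

Parts (1) and (3) extend S7 to any number of variables, and strengthen its convergence of forecasts from convergence in probability to almost sure convergence. With one variable subject to attention, the exponent in part (1) is the relative entropy in S8. I claim that rate only on the logarithmic scale.

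To understand part (2), suppose variable $i$ has been encoded $N$ times without helping. The belief that it matters is then about $N^{-d_i}$, so $N$ grows at rate $N^{-\alpha_i}$. This gives $N\approx t^{1-\beta_i}$.

**4.2. Persistent biases.** With independent shocks, the exponents add across variables.

**Definition 3.** The *discovery exponent* of a coherent model $R$ is

$$\Gamma(R)=\min\Big\{\sum_{i\in T}\beta_i:\ T\subseteq I\setminus\bar R,\ \ \bar R\cup T\text{ is revealing}\Big\},$$

with $\Gamma(R^*)=\infty$.

**Proposition 4.** *Suppose shocks are independent. Let $R$ be coherent, and let $\rho_i=w^1_{R\cup i}/w^1_R$ for $i\notin\bar R$.*

1. *If $\Gamma(R)<1$, then $\Pr(R_\infty=R)=0$ for every prior.*
2. *If $\Gamma(R)>1$, then for every prior there is positive probability that $R_\infty=R$ and only finitely many periods are revealing.*
3. *If $\Gamma(R)=1$, then $\Pr(R_\infty=R)>0$ whenever all the $\rho_i$ are sufficiently small. Almost surely on $\{R_\infty=R\}$,*
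$$0<\liminf_t\frac{\nu(t)}{\log t}\le\limsup_t\frac{\nu(t)}{\log t}<\infty .$$
*If also $R\subseteq X$, then $\Pr(R_\infty=R)=0$ whenever all the $\rho_i$ are sufficiently large.*

A revealing period occurs with probability of about $t^{-\Gamma(R)}$. When $\Gamma(R)<1$, the evidence from these periods overwhelms the penalty for complexity. When $\Gamma(R)>1$, the evidence can run out. When $\Gamma(R)=1$, evidence and penalty both grow like $\log t$, and the prior can decide between them.

**Corollary 1.** *With independent shocks, the agent almost surely learns the true model from every prior if and only if $\Gamma(R)<1$ for every coherent $R\ne R^*$.*

By Assumption 2, coherent models are nonempty, so $d_i\ge2$. If $\gamma>1/2$, every $\beta_i$ therefore lies in $(1/2,1)$, and the condition simplifies.

**Corollary 2.** *Suppose shocks are independent and $\gamma>1/2$, which includes uniform thresholds. For every prior, $\Pr(R_\infty=R)>0$ if and only if $R$ is coherent and $p_{\bar R\cup i}=p_R$ for every $i$.*

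An error that survives continuous attention thus requires each omitted variable to be exactly uninformative when added alone. If it is only nearly so, the error is eventually corrected. The correction can be arbitrarily slow, because probabilities of finite histories are continuous in $(g,\theta_0)$.

**4.3. Example continued.** The manager's coherent models are $R^*=\{z_1,z_2\}$ and $\{x\}$. For the latter, $d_1=d_2=2$, so

$$\Gamma(\{x\})=\frac{4\gamma}{1+2\gamma}.$$

She learns the truth under a common shock, or under independent shocks with $\gamma<1/2$. Under independent shocks with $\gamma>1/2$, every prior leads with positive probability to certainty that only schools matter. So the conclusion of S7 can fail with just two variables subject to attention.

At $\gamma=1/2$, a sufficiently skeptical manager can reach the same false certainty while noticing both styles together on the order of $\log t$ times. The bound in Proposition 1 therefore cannot be improved.

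## 5. CONCLUSION

Selective attention leads to a stable set of predictors however many variables compete for notice. Whether random attention corrects the omissions depends on how it is correlated across variables. If moments of spare attention apply to everything at once, the agent learns the truth. If they arrive separately, a coherent model can survive exactly when its discovery exponent is at least one.

Two questions remain open. I have not determined whether fixed thresholds can produce infinitely many revealing periods when there are hidden interactions. Nor have I found the exact set of priors under which a model with $\Gamma(R)=1$ can survive.

## APPENDIX A. USEFUL LEMMAS

**A.1. Conventions and tools.** Let $\mathcal F_t$ contain all draws made before period $t$. An *attention process* is any sequence of sets $A_t\supseteq X$ such that $(y_t,z^t)$ is independent of $(\mathcal F_t,A_t)$. It need not follow (1). Let

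$$N_i=N_i(t)=1+\#\{s<t:i\in A_s\},\qquad \ell(n)=\log\log(n+20).$$

Let $\lambda_B(s)$ be the log of the probability that $p_B(z^s)$ assigns to the realized $y_s$. Choose $M>0$ so that $-M\le\lambda_B(s)\le0$ almost surely for all $B$. Choose $a>0$ smaller than every positive difference between two values of $H$.

Asymptotic statements are pathwise. The positive constants $c,c',C$, and those implicit in $O(\cdot)$, may depend on the path. The constants $a,M,c_0,c_1,\dots$ are nonrandom and do not depend on the prior weights.

I use three standard facts.

**(F1)** If membership of period $t$ in a subsample is determined by $(\mathcal F_t,A_t)$, then the subsample is an initial segment of an i.i.d. sequence with the law of $(y,z)$. This is Doob's optional skipping theorem. The strong law and the law of the iterated logarithm therefore apply to such subsamples.

**(F2)** Let $u_t$ be nonnegative, uniformly bounded and $\mathcal F_{t+1}$-measurable. Almost surely, $\sum u_t$ and $\sum E[u_t\mid\mathcal F_t]$ both converge or both diverge, and in the second case the ratio of their partial sums tends to one (Freedman 1973).

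**(F3)** Let $V_n$ be the partial sums of bounded, centered, i.i.d. vectors in $\mathbb R^m$ with identity covariance. Then, almost surely,

$$\frac1{\log N}\sum_{n\le N}\frac1n\exp\Big(\frac{|V_n|^2}{3n}\Big)\to3^{m/2}.$$

Fact (F3) is a form of the almost sure central limit theorem, and can be checked as follows. On a suitable space there is a Brownian motion $\mathbf B$ with $|V_n-\mathbf B(n)|=O(n^{1/2-\epsilon})$ almost surely, for some $\epsilon>0$ (Einmahl 1989). Thus $|V_n|^2/n-|\mathbf B(u)|^2/u\to0$ uniformly over $u\in[n,n+1]$. The sum is then asymptotic to $\int_0^{\log N}\exp(|e^{-s/2}\mathbf B(e^s)|^2/3)\,ds$. Now apply the ergodic theorem to the stationary Ornstein–Uhlenbeck process $e^{-s/2}\mathbf B(e^s)$.

**Lemma 1.** *For $B\subseteq A$ we have $H(B)\ge H(A)$, and the following are equivalent: $H(B)=H(A)$; $p_B=p_A$; $r(B)=r(A)$; $r(A)\subseteq B$.*

*Proof.* The difference $H(B)-H(A)$ is the expected relative entropy of $p_A$ from $p_B$. Since $g>0$, it vanishes exactly when $p_B=p_A$. That equality gives $r(A)=r(B)\subseteq B$. Conversely, $p_A$ is unchanged by altering any one coordinate outside $r(A)$, so it is a function of $z_{r(A)}$. If $r(A)\subseteq B$, then $p_B=E[p_A\mid z_B]=p_A$. ∎

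In particular, $A\supseteq R$ is revealing exactly when $H(A)<H(R)$, and otherwise $r(A)=R$. Supersets of revealing sets are revealing.

**A.2. Bayes factors.** For $S\subseteq S'$, let

$$\tau_{S,S'}(t)=\#\{s<t:p_{A_s\cap S'}\ne p_{A_s\cap S}\}.$$

This counts the periods in which the larger model could predict better. In the next lemma the penalty for adding variable $i$ is measured by $\log N_i$, which may be far smaller than $\log t$.

**Lemma 2.** *For any attention process, the following hold almost surely.*

(a) *$L_S(t)=\sum_{s<t}\lambda_{A_s\cap S}(s)+O(\log t)$. For every $z$, the posterior mean in the cell $(A_t\cap S,z_{A_t\cap S})$ equals $p_{A_t\cap S}(z)+o(1)$.*

(b) *For $S\subseteq S'$,*
$$a\,\tau_{S,S'}-c_0\sum_{i\in S'\setminus S}\log N_i-O(1)\ \le\ L_{S'}-L_S\ \le\ M\tau_{S,S'}-\frac13\sum_{i\in S'\setminus S}\log N_i+O(1).$$

*Proof.* By (F1), the outcomes in cell $(B,z_B)$ are i.i.d. with success probability $p=p_B(z_B)$. Hence $D=k-np$ satisfies $D^2=O(n\ell(n))$. Put $\chi=D^2/(2np(1-p))$ if $n\ge1$ and $0<p<1$, and put $\chi=0$ otherwise.

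The likelihood of the cell is within fixed factors of $k!\,(n-k)!/(n+1)!$. For $p\in\{0,1\}$ this equals $1/(n+1)$. For interior $p$, apply Stirling's formula and a Taylor expansion, whose remainder $O(|D|^3/n^2)$ tends to zero. In both cases the log likelihood of the cell is

$$k\log p+(n-k)\log(1-p)-\delta(p)\log(1+n)+\chi+O(1),\tag{3}$$

with $0\log0=0$. If $n\to\infty$, the last term is eventually bounded by a nonrandom constant.

Summing (3) over cells gives the first claim in (a). The posterior density in a cell is within fixed factors of the Beta$(k+1,n-k+1)$ density, so its mean tends to $p$ if $n\to\infty$. Eventually $A_t$ is a set that is encoded infinitely often, and all cells belonging to such a set have $n\to\infty$. This proves (a).

For (b), add one variable $i\notin S$. A cell of $S$ with $n$ observations splits into a blank cell, holding the $n_0$ observations in which $i$ was not encoded, and cells indexed by $v\in Z_i$, holding $n_v$ observations. Let $n'=\sum_vn_v$. The blank cell has the same $p$ as the original. Write $p_v$ for the success probabilities in the others.

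By (3), the split raises the logarithmic penalty by

$$\sum_v\delta(p_v)\log(1+n_v)-\delta(p)\log\frac{1+n}{1+n_0}.\tag{4}$$

The strong law gives $\log(1+n_v)=\log(1+n')+O(1)$. The last logarithm in (4) lies between $0$ and $\log(1+n')$. Also $\sum_v\delta(p_v)-\delta(p)\ge1/2$, because $|Z_i|\ge2$ and $p\in\{0,1\}$ forces $p_v=p$ for all $v$. The counts $n'$ sum to $N_i-1$ over the cells of $S$. So the total of (4) is at least $\frac12\log N_i-O(1)$ and at most $(c_0-1)\log N_i$, where $c_0=1+\prod_j(|Z_j|+1)$.

Next consider the terms $\chi$. Those of the cells $v$ are $O(\ell(N_i))$. For interior $p$, the blank and original cells together contribute a constant times

$$\Delta=\frac{D_0^2}{n_0}-\frac{D^2}{n},$$

where empty cells contribute zero. Here $D=D_0+D'$, and (F1) gives $D'^2=O(n'\ell(n'))$. If $n'=0$, then $\Delta=0$. If $n_0\le n'$, both terms are $O(\ell(n'))$. If $n_0>n'\ge1$, write

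$$\Delta=\frac{n'D_0^2}{n_0n}-\frac{2D_0D'+D'^2}{n}.\tag{5}$$

Since $\ell(n)/n$ is decreasing, $D_0^2/n_0^2=O(\ell(n')/n')$, and again $|\Delta|=O(\ell(n'))$.

Therefore $L_{S\cup i}-L_S-\sum_{s<t}[\lambda_{A_s\cap(S\cup i)}(s)-\lambda_{A_s\cap S}(s)]$ lies between $-c_0\log N_i-O(1)$ and $-\frac13\log N_i+O(1)$. Add the variables of $S'\setminus S$ one at a time. The sums telescope to

$$\sum_{s<t}\big[\lambda_{A_s\cap S'}(s)-\lambda_{A_s\cap S}(s)\big].$$

Only the periods counted by $\tau_{S,S'}$ contribute, so this is at most $M\tau_{S,S'}$. Among those periods, the terms with $A_s=A$ have mean $H(A\cap S)-H(A\cap S')>a$. Applying the strong law for each $A$ shows that the sum is at least $a\tau_{S,S'}-O(1)$. ∎

**Lemma 3.** *Fix a coherent $R$, a variable $i\notin\bar R$ and an attention process. The following hold almost surely on the event that $R\subseteq A_t$ for all large $t$, $N_i\to\infty$ and $N_i=o(t)$, provided $p_{R\cup i}=p_R$.*

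(a) *$-O(1)\le L_{R\cup i}-L_R+d_i\log N_i\le O(\ell(N_i))$.*

(b) *If $R\subseteq A_t$ for all $t$, then eventually $L_{R\cup i}-L_R+d_i\log N_i\ge-c_1$.*

(c) *If in addition $N_i=O(t^{1-\epsilon})$ for some $\epsilon>0$, then eventually*
$$L_{R\cup i}-L_R+d_i\log N_i\le c_1+\frac{2|V_{N_i-1}|^2}{3(N_i-1)},$$
*where $V$ is a random walk of the kind in (F3).*

*Proof.* Cells $(B,z_B)$ of model $R$ with $B\ne R$ receive finitely many observations, and none in cases (b) and (c). In each remaining cell $p_v=p$ for all $v$, so the first two terms of (3) cancel in the split.

For these cells $n_0\to\infty$ and $n/n_0\to1$. Also $n_v/N_i$ tends to the marginal probability $g(z_R,v)$. So the total of (4) is $d_i\log N_i$, plus a nonrandom constant, plus $o(1)$. The total change in the terms $\chi$ is $O(\ell(N_i))$, as shown above, and it is nonnegative by the Cauchy–Schwarz inequality. This proves (a) and (b).

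For (c), each term of (5) is $O(\ell(t)\sqrt{N_i/t})$, which tends to zero. To each period $s$ in which $i$ is encoded, attach the vector with coordinates

$$\frac{\mathbf 1\{z^s_{R\cup i}=(z_R,v)\}\,\big(y_s-p_R(z_R)\big)}{\sqrt{g(z_R,v)\,p_R(z_R)\,(1-p_R(z_R))}},$$

indexed by the pairs $(z_R,v)$ for which $p_R(z_R)$ is interior. By (F1) these vectors are i.i.d. They are bounded and centered, with identity covariance. Let $V$ be their sequence of partial sums. The terms $\chi$ of the cells $v$ add up to $(\frac12+o(1))|V_{N_i-1}|^2/(N_i-1)$, which gives (c). ∎

**A.3. Rates of attention.** Given $\gamma$, put $\sigma=1/(1+\gamma c_0)$ and $\kappa=\sigma/(6M)$. Given a coherent $R$, let $W_t$ be the total posterior weight on models that are revealing sets.

**Lemma 4.** *Fix a coherent $R$ and an attention process with*
$$\eta_i^t/K\le\Pr(i\in A_t\mid\mathcal F_t)\le\eta_i^t\qquad\text{for all }i\notin\bar R.$$
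*The following hold almost surely on the event that $R\subseteq A_t$ for all large $t$ and $\nu(t)=O(\log t)$.*

(a) *The weight on models not containing $R$ vanishes exponentially, and $w_R^t+W_t\to1$.*

(b) *If $w_R^t\to1$, then for each $i\notin\bar R$ the hypotheses of Lemma 3 hold, and*
$$\eta_i^t\ge cN_i^{-\alpha_i},\qquad N_i\ge ct^{1-\beta_i},\qquad \eta_i^t\le CW_t^\gamma+t^{-\beta_i+o(1)}.$$

(c) *If $\nu(t)\le\kappa\log t+O(1)$, then $w_R^t\to1$ and, for each $i\notin\bar R$,*
$$\pi_i^t/w_{R\cup i}^t\to1,\qquad \eta_i^t=t^{-\beta_i+o(1)},\qquad N_i=t^{1-\beta_i+o(1)}.$$

*Proof.* First observe that, for $i\notin\bar R$ and $q>0$,

$$\eta_i^t\ge cN_i^{-q}\ \text{ for all }t\quad\Longrightarrow\quad N_i\ge c't^{1/(1+q)}.\tag{6}$$

Indeed, (F2) first rules out bounded $N_i$, and then gives $N_i(t)\ge c'\,tN_i(t)^{-q}$ because $N_i$ is nondecreasing.

Lemma 2(b) gives $w_{S\cup i}^t\ge cN_i^{-c_0}w_S^t$ for every $S\not\ni i$. Summing over $S$ yields $\pi_i^t\ge c'N_i^{-c_0}$. By (6), $N_i\ge ct^\sigma$ for $i\notin\bar R$, and the same bound is trivial for $i\in\bar R$. It follows that $p_{R\cup i}=p_R$ for every $i$. Otherwise every late period in which $i$ is encoded would be revealing, contrary to $\nu(t)=O(\log t)$.

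Note also that, for $R\subseteq S\subseteq S'$,

$$\tau_{S,S'}\le\nu+O(1),\qquad\text{and}\qquad\tau_{S,S'}=O(1)\ \text{ if }S'\text{ is not revealing}.\tag{7}$$

(a) If $S\not\supseteq R$, then $\tau_{S,I}\ge t-O(\log t)$ by Lemma 1. So $w_S^t$ vanishes exponentially by Lemma 2(b). If $S\supsetneq R$ is not revealing, then (7) and Lemma 2(b) give $w_S^t/w_R^t\to0$.

(b) Since $\eta_i^t\to0$, (F2) gives $N_i=o(t)$, so Lemma 3 applies. It yields

$$cN_i^{-d_i}\le w_{R\cup i}^t\le N_i^{-d_i+o(1)}.$$

The first inequality in (b) follows, and the second then follows from (6). Because $\alpha_i(1-\beta_i)=\beta_i$, we also obtain

$$(w_{R\cup i}^t)^\gamma\le t^{-\beta_i+o(1)}.\tag{8}$$

By (7) and Lemma 2(b), each non-revealing $S\supseteq R\cup i$ has $w_S^t\le Cw_{R\cup i}^t$. Models not containing $R$ have weight $o(w_{R\cup i}^t)$ by (a). Hence $\pi_i^t\le W_t+Cw_{R\cup i}^t$, and the third inequality follows from (8).

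(c) For $R\subseteq S\subsetneq S'$, Lemma 2(b) and (7) give

$$L_{S'}-L_S\le(M\kappa-\sigma/3)\log t+O(1)\to-\infty .$$

So $w_R^t\to1$ and $\pi_i^t/w_{R\cup i}^t\to1$. By (8), $\eta_i^t\le t^{-\beta_i+o(1)}$, and (F2) then gives $N_i\le t^{1-\beta_i+o(1)}$. The matching lower bounds follow from (b). ∎

## APPENDIX B. PROOFS

### B.1. Proofs of results from Section 3

**Proof of Proposition 1.** By Assumption 3 and the Borel–Cantelli lemma, almost surely

$$b_{it}<1-t^{-2}\quad\text{for all }i\notin X\text{ and all large }t.\tag{9}$$

Fix a path on which (9) and Lemma 2 hold. Call a set $A$ *frequent* if $\limsup_t\#\{s<t:A_s=A\}/\log t=\infty$. At least one set is frequent. Choose a frequent set $A^\circ$ that minimizes $H$, and let $R=r(A^\circ)$.

Since $R\subseteq\bar R\subseteq A^\circ$, Lemma 1 shows that $R$ is coherent and that $H(R)=H(A^\circ)$. Revealing sets have lower entropy, so none is frequent. This proves part (2).

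Let $m(t)=\#\{s<t:R\subseteq A_s\}$. In $m(t)-\nu(t)$ of these periods $r(A_s)=R$. So for $S\not\supseteq R$ we have $\tau_{S,I}\ge m-\nu$, and Lemma 2(b) gives

$$\log w_S^t\le\log(w_S^t/w_I^t)\le-a\,m(t)+O(\log t).\tag{10}$$

By (9) and (10), there are $C$ and $t_0\ge C$ such that

$$t\ge t_0\ \text{ and }\ m(t)\ge C\log t\quad\Longrightarrow\quad R\subseteq A_t .$$

Because $A^\circ$ is frequent, the left side holds for some $t$. Whenever it holds,

$$m(t+1)=m(t)+1\ge C\log t+C/t\ge C\log(t+1),$$

so it holds at $t+1$ too. Thus $R\subseteq A_t$ for all large $t$, and (10) completes part (1).

Finally, if $t$ is large and not revealing, then $p_{A_t\cap S}=p_R$ for every $S\supseteq R$. Part (3) follows from part (1) and Lemma 2(a). ∎

**Proof of Proposition 2.** *Part 1.* Work on $\{R_\infty=R\}$, and let $J=\{i\notin R:p_{R\cup i}\ne p_R\}$. As there are no hidden interactions, $r(A)\subseteq R\cup J$ for every $A\supseteq R$. Such a set $A$ is therefore revealing exactly when it meets $J$. In particular, $N_i\le\nu+O(1)$ for $i\in J$.

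Suppose $\nu(t)\to\infty$. For each large $t$, choose a revealing set $A$ that was encoded at least $2^{-K}\nu(t)$ times before $t$. Choose $i\in r(A)\cap J$, which is nonempty because $r(A)\not\subseteq R$. If $S\supseteq R$ omits $i$, then $S\cup J$ contains $r(A)$ and $S$ does not. Lemma 2(b) gives

$$L_{S\cup J}(t)-L_S(t)\ge a2^{-K}\nu(t)-O(\log\nu(t))\to\infty,$$

uniformly over the finitely many choices of $A$, $i$ and $S$. Models not containing $R$ have vanishing weight, so $\max_{i\in J}\pi_i^t\to1$. Then every large period is revealing, contrary to Proposition 1. Hence $\nu$ is bounded.

Now suppose $i\notin R$ is encoded infinitely often. For every $S\supseteq R$ that omits $i$, the count $\tau_{S,S\cup i}$ is bounded, so Lemma 2(b) gives $w_{S\cup i}^t/w_S^t\to0$. Thus $\pi_i^t\to0$. Since thresholds are positive, this is possible only if $i\in X$. So $A_t=\bar R$ eventually, and the remaining claims follow from Proposition 1.

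*Part 2.* Consider the attention process $A_t\equiv\bar R$. For $S\supseteq R$ we have $\tau_{R,S}=0$, so $L_S-L_R$ is bounded above. For $S\not\supseteq R$, Lemmas 1 and 2(a) give $L_S-L_R\to-\infty$. Hence $\Phi=\sup_{t,S}e^{L_S(t)-L_R(t)}$ is almost surely finite. Its law does not depend on the prior weights, and

$$\frac{1-w_R^t}{w_R^t}\le\Phi\,\frac{1-w_R^1}{w_R^1}\qquad\text{for all }t.$$

As $w_R^1\to1$, the probability that $w_R^t>\max\{b_i,1-b_i\}$ for all $i\notin X$ and all $t$ therefore tends to one. On that event, rule (1) selects $\bar R$ in every period, by induction. ∎

### B.2. Proofs of results from Section 4

Fix a coherent $R$, and write $h_t=\Pr(A_t\text{ is revealing}\mid\mathcal F_t)$. Almost surely on $\{R_\infty=R\}$, Lemma 4 applies, and (F2) gives

$$\sum_{s<t}h_s=O(\log t).\tag{11}$$

**Proof of Proposition 3.** *Part 1.* By Lemma 4(a), to prove $w_R^t\to1$ it suffices to prove $W_t\to0$. This is trivial if $R=R^*$, so assume otherwise. Define

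$$\Lambda_t=\log\frac{W_t}{w_R^t},\qquad \xi_t=\sum_{S\text{ revealing}}\frac{w_S^t}{W_t}\big[\lambda_{A_t\cap S}(t)-\lambda_{A_t\cap R}(t)\big].$$

Then $|\xi_t|\le M$. By Lemma 2(a), the log probability that model $S$ assigns to $y_t$ is $\lambda_{A_t\cap S}(t)+o(1)$. Bayes' rule and Jensen's inequality give

$$\Lambda_{t+1}-\Lambda_t\ge\xi_t-o(1).\tag{12}$$

Given $\mathcal F_t$ and $A_t$, the bracket for $S$ has mean $H(A_t\cap R)-H(A_t\cap S)$. This is nonnegative, and it exceeds $a$ when $S\subseteq A_t$. The heaviest revealing model has $w_S^t\ge2^{-K}W_t$. Under either kind of shock, it is contained in $A_t$ with probability at least $(w_S^t)^{\gamma K}$. Hence, for some $c_2>0$,

$$E[\xi_t\mid\mathcal F_t]\ge c_2W_t^{\gamma K},\qquad h_t\ge c_2W_t^{\gamma K}.\tag{13}$$

Fix an integer $j\ge1$, and put $\epsilon=\frac12c_2e^{-(j+2)\gamma K}$. Let $G_t$ be the event that

$$\sum_{s=t}^{u-1}\big(\xi_s-E[\xi_s\mid\mathcal F_s]+\epsilon\big)\ge-1\qquad\text{for all }u>t.$$

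Put $\mu=2\epsilon/M^2$. By Hoeffding's lemma, the exponential of $-\mu$ times this sum is a supermartingale in $u$. The maximal inequality gives $\Pr(G_t\mid\mathcal F_t)\ge1-e^{-\mu}$.

For each $t_0$, let $Q$ be the event that $\Lambda_s\ge-j$ and $G_s$ both hold for some $s\ge t_0$. At every $t\ge t_0$ with $\Lambda_t\ge-j$, we have $\Pr(Q\mid\mathcal F_t)\ge1-e^{-\mu}$. So by Lévy's zero–one law, if $\Lambda_t\ge-j$ infinitely often, then almost surely $\Lambda_t\ge-j$ and $G_t$ hold together for arbitrarily large $t$.

Suppose this happens on $\{R_\infty=R\}$. Take such a $t$ large enough that, for all $s\ge t$, the error in (12) is at most $\epsilon$, and $\Lambda_s\ge-j-1$ implies $W_s\ge e^{-j-2}$. The second requirement can be met because $w_R^s+W_s\to1$.

If $\Lambda_s\ge-j-1$ for $t\le s<u$, then (13) gives $E[\xi_s\mid\mathcal F_s]\ge2\epsilon$ for these $s$. Then (12) and $G_t$ give $\Lambda_u\ge\Lambda_t-1\ge-j-1$. By induction, $W_u\ge e^{-j-2}$ for all $u\ge t$. So $h_u\ge2\epsilon$ for all $u\ge t$, which contradicts (11). Since $j$ was arbitrary, $\Lambda_t\to-\infty$, and $w_R^t\to1$.

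Convergence of forecasts now follows from Lemma 2(a). By (F2), $A_t=\bar R$ with limiting frequency one, so $L_S(t)/t\to-H(S\cap\bar R)$. Thus

$$t^{-1}\log w_S^t\to H(\bar R)-H(S\cap\bar R).$$

Over models $S$ that omit $i$, this limit is largest at $S=\bar R\setminus i$. That gives the stated rate.

*Part 2.* This is Lemma 4(c).

*Part 3.* Suppose $R\ne R^*$, so that $I$ is revealing, and work on $\{R_\infty=R\}$. Under a common shock, any model $S$ is contained in $A_t$ with probability at least $(w_S^t)^\gamma$. So $h_t\ge(2^{-K}W_t)^\gamma$, and (11) gives $\sum_{s<t}W_s^\gamma=O(\log t)$.

For $i\notin\bar R$, the third inequality in Lemma 4(b) and (F2) now give $N_i\le t^{1-\beta_i+o(1)}$. The first inequality then gives $\eta_i^t\ge t^{-\beta_i-o(1)}$. For $i\in R\setminus X$ we have $\eta_i^t\to1$. Therefore

$$h_t\ge\Pr(A_t=I\mid\mathcal F_t)=\min_{i\notin X}\eta_i^t\ge t^{-\max_i\beta_i-o(1)}.$$

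Every $\beta_i$ is below one, so this contradicts (11). ∎

**Proof of Proposition 4.** Write $\Gamma=\Gamma(R)$.

*Step 1: A lower bound on the number of revealing periods.* Suppose $\Gamma\le1$, let $T$ attain the minimum in Definition 3, and work on $\{R_\infty=R\}$. Define

$$Y_t=\max_{i\in T}N_i(t)^{1+\alpha_i},\qquad \varphi(Y)=\int_1^Yu^{-\Gamma}\,du .$$

By Proposition 3(1) and Lemma 4(b), for large $t$ we have $Y_t\ge c't$ and

$$\eta_i^t\ge cN_i^{-\alpha_i}\ge cY_t^{-\beta_i}\qquad\text{for all }i\in T.\tag{14}$$

Keep this value of $c$ for the rest of the step.

Encoding $i$ raises $N_i^{1+\alpha_i}$ by at most $c_3N_i^{\alpha_i}\le c_3Y_t^{\beta_i}$, where $c_3=\max_{i\in T}(1+\alpha_i)2^{\alpha_i}$. Since $\varphi$ is concave,

$$\varphi(Y_{t+1})-\varphi(Y_t)\le c_3u_t,\qquad\text{where}\quad u_t=\sum_{i\in T}\mathbf 1\{i\in A_t\}\,Y_t^{\beta_i-\Gamma}\in[0,K].$$

Shocks are independent and $\eta_i^t\to1$ for $i\in R\setminus X$. So $h_t\ge\frac12\prod_{i\in T}\eta_i^t$ for large $t$. By (14),

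$$E[u_t\mid\mathcal F_t]=\sum_{i\in T}\eta_i^t\prod_{j\in T\setminus i}Y_t^{-\beta_j}\le2|T|\,c^{1-|T|}h_t .$$

Apply (F2) to $u_t$ and to the indicator of a revealing period. This gives

$$\nu(t)\ge\frac{c^{|T|-1}}{3c_3|T|}\,\varphi(c't)-O(1).\tag{15}$$

If $\Gamma<1$, the right side grows like $t^{1-\Gamma}$, contrary to Proposition 1. This proves part (1). If $\Gamma=1$, then (15) and Proposition 1 give the displayed bounds in part (3).

Suppose further that $\Gamma=1$ and $R\subseteq X$. Then $|T|\ge2$, because each $\beta_i<1$. Since $R$ is always encoded, Lemma 3(b) lets us take

$$c=\Big(\tfrac12e^{-c_1}\min_i\rho_i\Big)^\gamma$$

in (14). On the other hand, $\tau_{R,I}=\nu$, and $L_I-L_R$ is bounded above because $w_R^t\to1$. Lemma 2(b) therefore gives $\limsup_t\nu(t)/\log t\le Kc_0/a$. This contradicts (15) when $\min_i\rho_i$ is large, and proves the last claim of part (3).

*Step 2: An auxiliary process.* Now suppose $\Gamma\ge1$. No set $\bar R\cup i$ is then revealing. Define a new attention process as follows. In period $t$, let $\tilde A_t$ be the set proposed by rule (1) at the current beliefs.

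- If $\tilde A_t\cup R$ is revealing and $\nu(t)+1>\kappa\log t$, encode $\bar R$ together with one uniformly chosen element of $\tilde A_t\setminus\bar R$.
- Otherwise, encode $\tilde A_t\cup R$.

Call period $t$ an *override* if $A_t\ne\tilde A_t$.

This process always encodes $R$ and always has $\nu(t)\le\kappa\log t$. It encodes each $i\notin\bar R$ with conditional probability between $\eta_i^t/K$ and $\eta_i^t$. So all conclusions of Lemma 4 hold almost surely. By Lemma 4(a) and (9), $R\subseteq\tilde A_t$ for all large $t$.

Let $\tilde\nu(t)$ count the periods $s<t$ in which $\tilde A_s\cup R$ is revealing, so that $\nu\le\tilde\nu$. There are finitely many overrides provided that

$$\limsup_t\tilde\nu(t)/\log t<\kappa .\tag{16}$$

The conditional probability $\tilde h_t$ that $\tilde A_t\cup R$ is revealing satisfies

$$\tilde h_t\le\sum_T\prod_{i\in T}\eta_i^t,\tag{17}$$

where the sum runs over the sets $T\subseteq I\setminus\bar R$ for which $\bar R\cup T$ is revealing. If $\Gamma>1$, Lemma 4(c) shows that (17) is summable over $t$. Then $\tilde\nu$ is bounded by (F2), and (16) holds for every prior.

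*Step 3: The boundary case.* Let $\Gamma=1$. Every $T$ in (17) has $\sum_{i\in T}\beta_i\ge1$, so

$$\prod_{i\in T}\eta_i^t\le\max_{i\in T}(\eta_i^t)^{1/\beta_i}.$$

By (2),

$$(\eta_i^t)^{1/\beta_i}=\eta_i^t(\pi_i^t)^{1/d_i}\le K\,E\big[\mathbf 1\{i\in A_t\}(\pi_i^t)^{1/d_i}\mid\mathcal F_t\big].$$

Two applications of (F2) therefore give

$$\tilde\nu(t)\le2^{K+1}K\sum_{i\notin\bar R}\ \sum_{s<t:\ i\in A_s}(\pi_i^s)^{1/d_i}+O(1).\tag{18}$$

By Lemma 4(c), eventually $\pi_i^s\le2\rho_ie^{L_{R\cup i}(s)-L_R(s)}$, and Lemma 3(c) applies. Assumption 2 gives $d_i\ge2$. So for large $s$, writing $n=N_i(s)-1$,

$$(\pi_i^s)^{1/d_i}\le(2e^{c_1}\rho_i)^{1/d_i}\,\frac1n\exp\Big(\frac{|V_n|^2}{3n}\Big).$$

Each value $n<t$ occurs at most once in the inner sum of (18). By (F3), almost surely

$$\limsup_t\frac{\tilde\nu(t)}{\log t}\le c_4\sum_{i\notin\bar R}\rho_i^{1/d_i}.$$

Neither $c_4$ nor $\kappa$ depends on the prior weights. Hence (16) holds when all the $\rho_i$ are sufficiently small.

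*Step 4: Return to the actual process.* In the cases covered by Steps 2 and 3, the auxiliary process almost surely has finitely many overrides. So there are a date $t_0$ and a history $(A_s,y_s,z^s)_{s<t_0}$ such that, with positive probability, the auxiliary process follows this history and makes no override from $t_0$ on.

The actual process also follows this history with positive probability. Indeed, shocks are independent and $0<\pi_i^s<1$, so every superset of $X$ has positive probability in every period.

Starting from this history, run the two processes with the same future data and shocks. They coincide unless the auxiliary process makes an override. Thus, with positive probability, the actual process always encodes $R$ and has $\nu(t)\le\kappa\log t$, with $\nu$ bounded if $\Gamma>1$. On that event $R_\infty=R$. This proves part (2) and completes part (3). ∎
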